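# The Sharp Cost of Jacobian Errors for the Probability Flow ODE: A $\log^*$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the total-variation guarantee of Li, Wei, Chi and Chen (2024) for the probability flow ODE sampler, the mean spectral-norm error of the score Jacobian is multiplied by the dimension $d$. We determine the best possible coefficient as a function of $d$ and the number of steps $T$. Per unit of diffusion time, it is of order
$$\min\{d,\ \sqrt d+\log^*T\},$$
where $\log^*$ is the iterated logarithm. The upper bound holds under the original assumptions, and the lower bound holds for every target distribution. Thus the coefficient is $\sqrt d$, with no logarithmic loss, until $T$ is a tower of exponentials of height about $\sqrt d$. The original factor $d$ becomes optimal exactly when the height is of order $d$. The proof rests on a dimension-free $L^1$ inequality for the divergence, which identifies a tower-type rate in Ornstein's non-inequality.

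## 1 Introduction

A diffusion model generates data by reversing a process that turns data into noise (Ho et al., 2020; Song et al., 2021). The reversal is driven by estimated score functions, and it may be stochastic or deterministic. Stochastic samplers need only a small $\ell_2$ score error $\varepsilon_{\sf score}$ (e.g., Benton et al., 2024). Li et al. (2024) showed that this is not enough for the deterministic probability flow ODE sampler. They added a bound $\varepsilon_{\sf Jacobi}$ on the mean spectral-norm error of the Jacobian and proved, for $T\gtrsim d^2\log^5T$, that
$$\mathsf{TV}\lesssim \frac{d\log^4T}{T}+\sqrt d\,(\log^2T)\,\varepsilon_{\sf score}+d\,(\log^2T)\,\varepsilon_{\sf Jacobi}.\tag{1}$$

The last factor $d$ comes from the pointwise inequality $|\operatorname{tr}A|\le d\|A\|$. For mean-square errors, integration by parts would replace the trace by the Frobenius norm, which suggests $\sqrt d$. However, $\varepsilon_{\sf Jacobi}$ is an $L^1$ quantity, and in $L^1$ integration does not improve pointwise inequalities between derivatives (Ornstein, 1962; Kirchheim and Kristensen, 2016). This suggests that $d$ is optimal.

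**This paper.** Each prediction is correct in its own regime, and we locate the transition. Put
$$K(d,T):=\min\{d,\ \sqrt d+\log^*T\}.$$

- *A sharp upper bound.* The estimation terms in (1) can be replaced by $(\varepsilon_{\sf score}+K(d,T)\,\varepsilon_{\sf Jacobi})\log T$. The factor $\log T$ is the length of the diffusion time interval.
- *A matching lower bound for every target.* The coefficient $K(d,T)\log T$ cannot be improved beyond a constant, whatever is assumed about the data.
- *An $L^1$ inequality with a tower-type remainder.* The divergence is controlled in $L^1$ by the Frobenius norm of the Jacobian plus $k$ times its spectral norm. The remainder is the reciprocal of a tower of height $k$.

**Notation.** Let $\mathrm{tw}(0)=1$, $\mathrm{tw}(k+1)=e^{\mathrm{tw}(k)}$, and $\log^*T=\min\{k:\mathrm{tw}(k)\ge T\}$. The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. For an $n\times n$ matrix, $A^\circ=A-(\operatorname{tr}A/n)I$. The Jacobian of $w$ is $\nabla w$. The symbols $c,C,\lesssim$ involve only numerical constants, including the fixed constants $c_0,c_1,c_R$ below. Throughout, $T$ is sufficiently large.

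## 2 Preliminaries

### 2.1 Diffusion generative models

Given rates $\beta_t\in(0,1)$, let $\alpha_t=1-\beta_t$, $\overline\alpha_t=\prod_{k\le t}\alpha_k$ and $\sigma_t^2=1-\overline\alpha_t$. For $X_0\sim p_{\sf data}$ in $\mathbb R^d$, the forward marginal $q_t$ is the law of
$$X_t=\sqrt{\overline\alpha_t}\,X_0+\sigma_tZ,\qquad Z\sim\mathcal N(0,I_d).$$
Its score is $s_t^\star=\nabla\log q_t$.

### 2.2 The probability flow ODE

Given score estimates $s_t$, the sampler draws $Y_T\sim\mathcal N(0,I_d)$ and computes
$$Y_{t-1}=\Phi_t(Y_t),\qquad \Phi_t(x)=\alpha_t^{-1/2}\big(x+\tfrac{\beta_t}{2}s_t(x)\big).$$
We write $p_t$ for the law of $Y_t$. With exact scores, we write $\Phi_t^\star$ and $p_t^\star$.

## 3 Sharp stability theory for the probability flow ODE sampler

### 3.1 Assumptions and learning rates

We keep the setting of Li et al. (2024).

**Assumption 1.** $\frac1T\sum_t\mathbb E_{q_t}|s_t-s_t^\star|^2\le\varepsilon_{\sf score}^2$.

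**Assumption 2.** Each $s_t$ is $C^1$, and $\frac1T\sum_t\mathbb E_{q_t}\|\nabla s_t-\nabla s_t^\star\|\le\varepsilon_{\sf Jacobi}$.

**Target data distributions.** We assume only that $|X_0|\le T^{c_R}$ almost surely.

**Learning rate schedule.** For large constants $c_0,c_1$, take $\beta_1=T^{-c_0}$ and
$$\beta_t=\tfrac{c_1\log T}{T}\min\big\{\beta_1\big(1+\tfrac{c_1\log T}{T}\big)^t,\,1\big\},\qquad t\ge2.$$
We use the following properties (Li et al., 2024, Section 5.1 and Lemma 3):
$$h_t:=\frac{\beta_t}{2\sigma_t^2}\lesssim\frac{\log T}{T}\ \ (t\ge2),\quad \beta_T=\frac{c_1\log T}{T},\quad \overline\alpha_TT^{2c_R}\le1,\quad \mathsf{TV}(q_T,p_T)\lesssim T^{-100}.\tag{2}$$

### 3.2 Main results

**Theorem 1 (upper bound).** Under Assumptions 1 and 2,
$$\mathsf{TV}(q_1,p_1)\lesssim\frac{d\log^2T}{T}+\big(\varepsilon_{\sf score}+K(d,T)\,\varepsilon_{\sf Jacobi}\big)\log T.$$

**Theorem 2 (lower bound).** Let $T\ge Cd\log^3T$. There is a value $\varepsilon_{\sf Jacobi}>0$, depending only on $d$ and $T$, with the following property. For every target and every $\varepsilon_{\sf score}>0$, there are smooth estimates satisfying Assumptions 1 and 2 for which
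$$\mathsf{TV}(q_1,p_1)\ \gtrsim\ K(d,T)\,\varepsilon_{\sf Jacobi}\log T\ \gtrsim\ \frac1{\log T}.$$

Theorem 1 follows from the next inequality.

**Theorem 3.** Let $d,k\ge1$, let $w:\mathbb R^d\to\mathbb R^d$ be Lipschitz with compact support, and let $Z\sim\mathcal N(0,I_d)$. With $w$ and $\nabla w$ evaluated at $Z$,
$$\mathbb E|Z\cdot w-\operatorname{div}w|\lesssim\mathbb E\big[|w|+\|\nabla w\|_{\rm F}+k\|\nabla w\|\big]+\frac{\big(\mathbb E[|w|^2+\|\nabla w\|_{\rm F}^2]\big)^{1/2}}{\mathrm{tw}(k)}.$$

**The optimal coefficient.** In Theorem 2 the score error is arbitrarily small. In the regime of (1), the discretization term is also negligible compared with $1/\log T$. Hence $K(d,T)\log T$ is the smallest possible coefficient of $\varepsilon_{\sf Jacobi}$ in a bound of the form (1). There are three regimes:

| Number of steps | Order of $K(d,T)$ |
|---|---|
| $\log^*T\le\sqrt d$ | $\sqrt d$ |
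| $\sqrt d\le\log^*T\le d$ | $\log^*T$ |
| $\log^*T\ge d$ | $d$ |

In particular, no coefficient $o(d)$ per unit time holds uniformly over step sizes.

**Comparisons to previous works.**

- Relative to (1), Theorem 1 improves both estimation terms by a factor of order $\sqrt d\log T$ whenever $\log^*T\le\sqrt d$.
- Tang and Yan (2025) and Liang et al. (2025) removed the burn-in condition and obtained discretization terms that adapt to the intrinsic dimension. Both require mean-square control of the trace of the Jacobian error, which costs a factor $d$ when expressed through the spectral norm. Both also impose a further accuracy condition, on the error along the true score and on second derivatives, respectively.

## 4 Other related works

**Convergence theory for diffusion models.** Huang et al. (2024) obtain guarantees for the ODE from $\ell_2$ accuracy together with bounds on derivatives of the estimate. Zhou (2026) shows that $\ell_2$ accuracy alone does not give Wasserstein convergence.

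**$L^1$ non-inequalities.** The qualitative failure of $L^1$ estimates is due to Ornstein (1962). Conti et al. (2005) proved it with laminates. The theorem of Kirchheim and Kristensen (2016) implies that $d$ is the best constant in $\int|\operatorname{div}w|\le d\int\|\nabla w\|$, but gives no rate. Our lower bound is a quantitative construction in this tradition. Cassese (2025) proves that $L^p$ constants blow up at least like $1/(p-1)$ when the kernel of the operator contains a matrix of rank at most two. The relevant matrix here is the identity, and its high rank makes the failure far slower.

**Dimension-free estimates.** Ouyang et al. (2026) and Chen et al. (2026) prove dimension-free weak-type bounds for Euclidean and Gaussian Riesz transforms. Integrating a weak-type bound costs a logarithm of the range of amplitudes. Theorem 3 replaces that multiplicative logarithm by an additive $\log^*$ term. Our proof uses a quantitative form of the phenomenon behind Alberti's (1993) rank-one theorem, and truncations in the spirit of Acerbi and Fusco (1984). The injectivity argument uses Pisier's (1986) Gaussian rotation, and is related to the Lusin-type results of Ambrosio et al. (2018) and Shaposhnikov (2019).

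## 5 Analysis

### 5.1 Preliminary facts

A *field* is a Lipschitz map $w:\mathbb R^n\to\mathbb R^n$ that vanishes outside a bounded measurable set $U$. Put
$$\mathcal E(w)=|U|^{1/2}\Big(\int\|\nabla w\|_{\rm F}^2\Big)^{1/2}.$$

**Slicing.** Suppose that $\int F(\nabla f)\le\int G(\nabla f)+\eta\,\mathcal E(f)$ for all fields in $\mathbb R^n$. Let $P,Q$ be $D\times n$ isometries, and let $w$ be a field in $\mathbb R^D$. Apply the inequality to $y\mapsto P^\top w(x+Qy)$ and integrate over parallel slices. By Cauchy–Schwarz,
$$\int F(P^\top\nabla wQ)\le\int G(P^\top\nabla wQ)+\eta|U|^{1/2}\Big(\int\|P^\top\nabla wQ\|_{\rm F}^2\Big)^{1/2}.\tag{3}$$

**A planar inequality.** For a field $f$ in $\mathbb R^2$, $\omega\in(0,1]$ and $\ell\ge1$,
$$\int|\omega\partial_1f_1+\partial_2f_2|\le C\ell\int\big(|\omega\partial_1f_1-\partial_2f_2|+\sqrt\omega|\partial_2f_1|+\sqrt\omega|\partial_1f_2|\big)+e^{-\ell}\mathcal E(f).\tag{4}$$
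To prove this for $\omega=1$, normalize $\int\|\nabla f\|_{\rm F}^2=|U|$. The set $\{|\operatorname{div}f|>s\}$ has measure at most $\min\{|U|,|U|/s^2\}$. By the weak $(1,1)$ bound for the Beurling transform (Stein, 1970), its measure is also at most $C\|\bar\partial f\|_{L^1}/s$. Integrate in $s$, using the last bound on $[e^{-\ell}/2,2e^\ell]$. For general $\omega$, rescale the first coordinate and the first component by $\sqrt\omega$.

**Smoothing at a variable scale.** Let $\chi(y)\propto(1-|y|)_+$ be a probability density, and put $S_rf(x)=\int f(x+r(x)y)\chi(y)\,dy$. Given a field $w$, let $g=\|\nabla w\|$. For $L\ge5$ and $\lambda>0$, define
$$r_\lambda(x)=\sup\big\{(s-|x-y|/L)_+:\ \text{the mean of $g$ on $B(y,s)$ exceeds }\lambda\big\},$$
with $\sup\emptyset=0$.

**Lemma 1.** Let $r=r_\lambda$ and $\Omega=\{r>0\}$.

(a) $r$ is $1/L$-Lipschitz, $|\Omega|\le L^{2n}\lambda^{-1}\int g$, and $r_\lambda\ge L\,r_{L^n\lambda}$.

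(b) $|\int_\Omega S_rf-\int_\Omega f|\le\frac2L\int_\Omega|f|$, and $\|\nabla S_rw-S_r\nabla w\|\le S_rg/L$ a.e. The same holds for any nonnegative $1/L$-Lipschitz function $r$.

(c) For a.e. $x$, $S_sg(x)\le(n+1)\lambda$ for all $s\ge r(x)$. In particular $\|\nabla S_rw\|\le2(n+1)\lambda$. Off $\Omega$, we have $S_rw=w$, $\nabla S_rw=\nabla w$ and $g\le\lambda$ a.e.

*Proof.* (a) The Lipschitz bound is immediate. The volume bound follows from Vitali's lemma applied to the balls $B(y,Ls)$, since $(5L)^n\le L^{2n}$. For the last claim, dilating a ball by $L$ divides its mean by at most $L^n$.

(b) The map $x\mapsto x+r(x)y$ is a bi-Lipschitz bijection of $\Omega$. Its Jacobian matrix is $I+y\nabla r^\top$, with determinant $1+y\cdot\nabla r$.

(c) The mean of $g$ on $B(x,s)$ is at most $\lambda$ when $s>r(x)$, and $\sup\chi=(n+1)/|B(0,1)|$. Off $\Omega$, use Lebesgue's differentiation theorem. ∎

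### 5.2 Main steps for the proof of Theorem 3

A Jacobian can concentrate on smaller and smaller sets only while it is nearly of rank one. Over a short range of amplitudes, we freeze its two singular directions and work on the slices orthogonal to them. This spends two dimensions and takes a logarithm of the range. The step has dimension-dependent constants, so we begin in low dimension and move upward by random slicing.

For $\nu,c_{\rm F},c_{\rm S},R\ge1$, call the dimension $n$ *$(\nu,c_{\rm F},c_{\rm S},R)$-good* if there are seminorms $M,N$ on $\mathbb R^{n\times n}$ such that
$$M(I)=N(I)=0,\qquad M,N\le\nu\big(c_{\rm F}\|\cdot\|_{\rm F}+c_{\rm S}\|\cdot\|\big),\qquad N\le\nu\|\cdot\|_*,$$
and every field satisfies
$$\int\big(|\operatorname{div}w|-M(\nabla w)\big)_+\le\int N(\nabla w)+e^{-R}\mathcal E(w).\tag{5}$$
The next three lemmas are proved in the appendices.

**Lemma 2.** For all large $R$, dimension $3$ is $(C\sqrt R,1,1,R)$-good.

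**Lemma 3.** If $n\ge3$ is $(\nu,c_{\rm F},c_{\rm S},R)$-good with $R\ge3$, then every $D\ge n$ is
$$\big(\nu,\ (1+\tfrac1n)c_{\rm F}+Cc_{\rm S}/\sqrt n,\ Cc_{\rm S},\ R-2\big)\text{-good}.$$

**Lemma 4.** Let $n\ge3$ be $(\nu,c_{\rm F},c_{\rm S},R)$-good, with $R\ge(nc_{\rm F}c_{\rm S})^C$ and $\nu\le R^{3/5}$. Then $n+2$ is
$$\big((1+\tfrac Cn)\nu,\ c_{\rm F},\ c_{\rm S}+4,\ \exp(R^{1/30})\big)\text{-good}.$$

**Step 1: reaching dimension $k^2$.** Start from Lemma 2 with a large numerical constant $R_0$. Put $n_j=3B^j$, and pass from $n_j$ to $n_{j+1}$ by Lemma 4 followed by Lemma 3. After $j$ rounds, $c_{\rm S}\le C_1^j$ for a numerical $C_1\ge1$. Fix an integer $B\ge4C_1^4$. Then $\sum1/n_j$ and $\sum C_1^j/\sqrt{n_j}$ converge, so
$$\nu\lesssim\sqrt{R_0},\qquad c_{\rm F}\lesssim1,\qquad c_{\rm S}\le n_j^{1/4}.$$
Stop at the first $n_j\ge k^2$.

**Step 2: building the tower.** Apply Lemma 4 another $k$ times. Since $n\ge k^2$, the parameter $\nu$ stays bounded, and $c_{\rm S}\lesssim k$.

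The hypotheses of Lemma 4 hold throughout both steps if $R_0$ is large. Indeed, in each round $n,\nu,c_{\rm F},c_{\rm S}$ grow by at most a numerical factor, while $R$ becomes at least $\exp(R^{1/30})-2$. Each round at least exponentiates $R^{1/60}$, so we end with $R\ge\mathrm{tw}(k)$.

A final application of Lemma 3 gives, in every sufficiently large dimension,
$$\int|\operatorname{div}W|\lesssim\int\big(\|\nabla W\|_{\rm F}+k\|\nabla W\|\big)+\mathcal E(W)/\mathrm{tw}(k).\tag{6}$$
Cutting off on large cubes extends (6) to smooth periodic $W$. The integrals then become means, and $\mathcal E(W)$ becomes the root mean square of $\|\nabla W\|_{\rm F}$.

**Step 3: passing to the Gaussian measure.** We use the classical central limit transference. By mollification, assume $w\in C_c^\infty$. Let $\theta_{li}$, for $l\le J$ and $i\le d$, be independent uniform angles, and put
$$x_i=\sqrt{2/J}\,\textstyle\sum_l\sin\theta_{li},\qquad V=(\partial x/\partial\theta)^\top,\qquad W(\theta)=Vw(x).$$
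Then
$$\nabla W=V\nabla w(x)V^\top-\operatorname{diag}\big(\sqrt{2/J}\,\sin\theta_{li}\;w_i(x)\big).$$
As $J\to\infty$, $x$ converges in law to $Z$, and $V^\top V\to I$ boundedly in probability. The diagonal matrix has trace $x\cdot w(x)$. Its Frobenius norm is at most $\sqrt2|w(x)|$, and its spectral norm tends to zero. Letting $J\to\infty$ in the periodic form of (6) proves Theorem 3. ∎

We also need the elementary bound
$$\mathbb E|Z\cdot w-\operatorname{div}w|\lesssim\mathbb E|w|+d\,\mathbb E\|\nabla w\|.\tag{7}$$
To see it, put $f=w-\mathbb Ew$. Gaussian integration by parts for $|f|Z/\sqrt{|Z|^2+d}$ gives $\mathbb E|Z||f|\le2\sqrt d\,\mathbb E|f|+\mathbb E\|\nabla w\|$. Pisier's inequality gives $\mathbb E|f|\le\frac\pi2\mathbb E\|\nabla w\|_{\rm F}$. Finally, $\mathbb E|Z\cdot\mathbb Ew|\le\mathbb E|w|$ and $|\operatorname{div}w|\le d\|\nabla w\|$.

### 5.3 Main steps for the proof of Theorem 1

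We may assume $T\ge d\log^2T$ and $\varepsilon_{\sf score}\le1/\log T$, since the claim is otherwise trivial.

**Step 1: reduction to one step.** By data processing,
$$\mathsf{TV}(q_1,p_1)\le\mathsf{TV}(q_T,p_T)+\sum_{t=2}^T\mathsf{TV}\big((\Phi_t)_\#q_t,\,q_{t-1}\big).\tag{8}$$
Fix $t$, put $h=h_t$, and write $X=X_t/\sigma_t=\theta+Z$. Let $q$ be the density of $X$, and $q'$ that of $\theta+\sqrt{1-2h}\,Z$. Let $\mu(x)$ and $\Sigma(x)$ be the mean and covariance of $Z$ given $X=x$, so that $\nabla\mu=I-\Sigma$. The $t$-th term of (8) equals $\mathsf{TV}(\phi_\#q,q')$, where
$$\phi(x)=x-h\mu(x)+w(x),\qquad w(x)=\frac{\beta_t}{2\sigma_t}(s_t-s_t^\star)(\sigma_tx).$$
Below, functions under $\mathbb E$ are evaluated at $X$.

**Step 2: injectivity on a large set.** Assumption 2 does not make $\phi$ injective, so the change of variables needs justification.

Let $Y$ be an independent standard Gaussian vector. The rotations
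$$(Z_a,Y_a)=(Z\cos a+Y\sin a,\ -Z\sin a+Y\cos a)$$
preserve the law of $(\theta,Z,Y)$. Put $F=\sup_{a>0}\frac1a\int_0^a|\nabla w(\theta+Z_b)Y_b|\,db$. The maximal ergodic inequality gives $\mathbb P(F>1/8)\le8\,\mathbb E\|\nabla w\|_{\rm F}$.

With $D=C(d+\log T)$, let $G$ be the set of points $x$ such that
$$\mathbb E[|Z|^2\mid X=x]\le D,\qquad|w(x)|\le\frac1{30\sqrt D},\qquad\mathbb P(F>1/8\mid X=x)\le0.1.$$
By Markov's inequality, Jensen's inequality and $\mathbb Ee^{|Z|^2/4}=2^{d/2}$,
$$\mathbb P(X\notin G)\lesssim T^{-2}+D\,\mathbb E|w|^2+\mathbb E\|\nabla w\|_{\rm F}.\tag{9}$$

Suppose that $\phi(x)=\phi(y)$ for distinct $x,y\in G$. Since $I-h\nabla\mu\succeq\frac34I$, we have $|w(x)-w(y)|\ge\frac34|x-y|$. Choose $a\in(0,\pi/2)$ with $\sin a=|x-y|$. Then $a\le\frac\pi2|x-y|\le0.14/\sqrt D$.

Given $X=x$, we have $\theta+Z_a=x-(1-\cos a)Z+Y\sin a$. Its law is within $0.4a\sqrt D$ of $\mathcal N(x,\sin^2a\,I)$ in total variation. The conditional laws for $x$ and for $y$ are therefore within $0.4+0.8a\sqrt D<0.6$ of each other.

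The first law gives probability at least $0.9$ to $\{\xi:|w(\xi)-w(x)|\le a/8\}$. The second does the same for the corresponding set for $y$. These two sets must intersect. Hence $|w(x)-w(y)|\le a/4<\frac34|x-y|$, a contradiction. So $\phi$ is injective on $G$.

**Step 3: bounding the density ratio.** We start as in Li et al. (2024). With $y=-h\mu(x)+w(x)$,
$$\frac{q'(\phi(x))}{q(x)}=(1-2h)^{-d/2}\,\mathbb E\Big[\exp\Big(-\frac{2h|Z|^2+2Z\cdot y+|y|^2}{2(1-2h)}\Big)\,\Big|\,X=x\Big].$$
Jensen's inequality gives
$$\log\frac{q'(\phi(x))}{q(x)}\ge dh-\frac{h\operatorname{tr}\Sigma+\mu\cdot w+|y|^2/2}{1-2h}.$$
Put $E=\nabla\phi-I=h(\Sigma-I)+\nabla w$. If $\|E\|_{\rm F}\le1/2$, then $\log\det\nabla\phi\ge\operatorname{tr}E-\|E\|_{\rm F}^2$. At such points, the ratio $\rho=q'(\phi)|\det\nabla\phi|/q$ satisfies
$$\log\rho\ge\operatorname{div}w-\mu\cdot w-C\big(h^2\mathbb E[|Z|^2\mid X=x]+|w|^2+\|E\|_{\rm F}^2\big).$$
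Change variables on $G'=G\cap\{\|E\|_{\rm F}\le1/2\}$. The common mass of $\phi_\#q$ and $q'$ is at least $\mathbb E[\min\{1,\rho\}\mathbf 1_{G'}]$. With (9), this yields
$$\begin{aligned}\mathsf{TV}(\phi_\#q,q')\lesssim{}&\mathbb E\min\{1,|\operatorname{div}w-\mu\cdot w|\}+\mathbb E\|\nabla w\|_{\rm F}+D\,\mathbb E|w|^2\\&+h^2d+\mathbb E\min\{1,h^2\|\Sigma\|_{\rm F}^2\}+T^{-2}.\end{aligned}\tag{10}$$

**Step 4: controlling the divergence term.** We claim that
$$\mathbb E\min\{1,|\operatorname{div}w-\mu\cdot w|\}\lesssim\mathbb E|w|+K(d,T)\,\mathbb E\|\nabla w\|+T^{-2}.\tag{11}$$
We may assume $\mathbb E|w|\le1$ and $\mathbb E\|\nabla w\|\le1$. Choose $P=T^C$ with $|\theta|\le P/2$ and $P\ge T^3$. Multiply $w$ by a cutoff that equals one on $B(0,P)$, vanishes outside $B(0,2P)$, and has gradient $O(1/P)$. This affects both sides of (11) by at most $O(T^{-2})$ in the unfavorable direction.

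On $B(0,3P)$ we have $q\ge\exp(-T^{O(1)})$ and $|\nabla\log q|\le4P$. In particular, $\int\|\nabla w\|\le\exp(T^{O(1)})$. Apply Lemma 1 with $L=5$ and $\lambda=\exp(T^{C'})$, and put $\widetilde w=S_rw$. For large $C'$, we have $|\Omega|\le T^{-2}$ and $r\le1/P$. Thus $q$ varies by a bounded factor on each smoothing ball, and Lemma 1 gives
$$\mathbb E|\widetilde w|\lesssim\mathbb E|w|,\qquad\mathbb E\|\nabla\widetilde w\|\lesssim\mathbb E\|\nabla w\|,\qquad|\widetilde w|+\|\nabla\widetilde w\|_{\rm F}\le\exp(T^{O(1)}).$$

Since $\mathbb P(X\in\Omega)\le T^{-2}$, Jensen's inequality bounds the left side of (11) by
$$O(T^{-2})+\mathbb E|Z\cdot\widetilde w(\theta+Z)-\operatorname{div}\widetilde w(\theta+Z)|.$$
Condition on $\theta$. Apply either (7), or Theorem 3 with $k=\log^*T+O(1)$, which makes its remainder at most $T^{-2}$. This proves (11).

**Step 5: putting the pieces together.** The covariance term is handled by a discrete version of the argument in Benton et al. (2024). Let $u_t=\mathbb E\operatorname{tr}\Sigma\in[0,d]$ at time $t$, let $\lambda_i$ be the eigenvalues of $\Sigma(X)$, and put $\kappa=2h/(1-2h)$.

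Observing $X_{t-1}$ is as informative about $\theta$ as observing $X$ together with an independent measurement of noise variance $1/\kappa$. Given $X$, the best linear estimator from that measurement has risk $\sum_i\lambda_i/(1+\kappa\lambda_i)$. The optimal risk is $(1-2h)u_{t-1}$. Hence
$$\mathbb E\min\{1,h^2\|\Sigma\|_{\rm F}^2\}\lesssim h\,\mathbb E\sum_i\frac{\kappa\lambda_i^2}{1+\kappa\lambda_i}\lesssim\frac{\log T}T\,(u_t-u_{t-1}+2hd).$$
These terms, like the terms $h_t^2d$, sum to $O(d\log^2T/T)$. By (2) and the two assumptions,
$$\sum_t\mathbb E|w|\lesssim\varepsilon_{\sf score}\log T,\qquad\sum_t\mathbb E\|\nabla w\|\lesssim\varepsilon_{\sf Jacobi}\log T,\qquad\sum_t\mathbb E|w|^2\lesssim\frac1T.$$
Combining these with (8), (10) and (11) proves Theorem 1. ∎

### 5.4 Main steps for the proof of Theorem 2

**Step 1: a martingale that ends near the diagonal.** Put $\rho_1=100$ and $\rho_{k+1}=\exp(\rho_k^6)$, so that $\rho_k\le\mathrm{tw}(k+C)$. We construct a finite martingale in $\mathbb R^k$ that starts at zero and changes one prescribed coordinate at each step. Its terminal value $Y$ and a scalar random variable $a$ will satisfy
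$$\mathbb Ea=0,\quad\mathbb E|a|=1,\quad|a|,|Y|_\infty\le\rho_k,\quad\mathbb E|Y-a\mathbf 1|_\infty\le\gamma_k:=\sum_{j<k}\frac3{\rho_j}\le0.1.\tag{12}$$

For $k=1$, let $Y=a$ be a random sign. Given the construction for $k$, put $m=\lceil\rho_k^4\rceil$. Add a new coordinate $b$, initially zero, and perform at most $m$ rounds. Round $j$ has two parts:

1. Run an independent copy $(Y^{(j)},a^{(j)})$ of the old martingale, scaled by $m^{j-1}$, in the first $k$ coordinates.
2. With probability $1-1/m$, replace $b$ by $m^{j-1}a^{(j)}$ and stop. Otherwise replace $b$ by $mb-(m-1)m^{j-1}a^{(j)}$ and continue.

The second part preserves the mean of $b$. Let $Y'$ be the terminal value. Set $a'=m^{j-1}a^{(j)}$ if we stop in round $j$, and $a'=0$ if we never stop. Round $j$ is reached with probability $m^{1-j}$, so $\mathbb Ea'=0$ and $\mathbb E|a'|=m-1$.

Stopping in a given round contributes at most $\gamma_k+2\rho_k/m$ to $\mathbb E|Y'-a'\mathbf 1|_\infty$. If we never stop, then $b=-(m-1)m^{m-1}\sum_ja^{(j)}$. This event has probability $m^{-m}$, so it contributes at most $2\rho_k/m+\rho_k\sqrt m$. Also $|a'|,|Y'|_\infty\le m^{m+1}\rho_k$. Dividing by $m-1$ gives (12) for $k+1$.

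**Step 2: realizing the martingale as a Jacobian.** We use lacunary frequencies, as in Bourgain (1983). Let $k\le d$. Write the increments as $\Delta_l(\theta_1,\dots,\theta_l)e_{i_l}$, where the $\theta_l$ are uniform on $\mathbb R/\mathbb Z$ and $\int\Delta_l\,d\theta_l=0$. Mollification in all the variables preserves this property and the bound on $|Y|_\infty$. It changes expectations arbitrarily little.

Let $F_l$ be a smooth periodic primitive of $\Delta_l$ in $\theta_l$. For a large integer $P$, put
$$v_0(x)=\sum_lP^{-l}F_l(Px_{i_1},\dots,P^lx_{i_l})\,e_{i_l}.$$
As $P\to\infty$, we have $\nabla v_0=\sum_l\Delta_le_{i_l}e_{i_l}^\top+o(1)$ uniformly. For $x$ uniform on $[0,1]^d$, the angles $(P^lx_{i_l})_l$ become jointly uniform. So, for large $P$,
$$\mathbb E|\operatorname{div}v_0|\ge0.8k,\qquad\mathbb E\|\nabla v_0\|\le1.2,\qquad\sup\|\nabla v_0\|\le2\rho_k.$$

Put $v=v_0/(10k\rho_k)$. For a $k\times k$ matrix $B$ with $k\|B\|\le1$, we have $|\det(I+B)-1-\operatorname{tr}B|\le k^2\|B\|^2$. Hence $\sup\|\nabla v\|\le1/2$ and
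$$\mathbb E\|\nabla v\|\le\eta,\qquad\mathbb E|\det(I+\nabla v)-1|\gtrsim K_0\eta,\tag{13}$$
with $K_0=k$ and $\eta=1/(k\rho_k)$.

A second example is $v_i(x)=c\sin(2\pi x_i)/(2\pi\sqrt d)$, for a small constant $c$. The linear term of its determinant has $L^1$ norm of order $c$, and the higher terms have $L^2$ norm $O(c^2)$. So (13) holds with $K_0=\sqrt d$ and $\eta=c/\sqrt d$.

Take $k=\min\{d,\log^*T-C\}$, with $C$ so large that $\rho_k\le\log T$ whenever $k\ge1$. Use the first example if $k\ge\sqrt d$, and the second otherwise. In both cases $K_0\asymp K(d,T)$ and $K_0\eta\gtrsim1/\log T$.

**Step 3: building the score estimate.** Let $v_\lambda(x)=v(\lambda x)/\lambda$ and $\phi^\star=\sqrt{\alpha_T}\,\Phi_T^\star$. Use exact scores for $t<T$, and set
$$s_T(x)=s_T^\star(x)+\frac2{\beta_T}\big[\phi^\star(x+v_\lambda(x))-\phi^\star(x)\big].$$
Then $\Phi_T=\Phi_T^\star\circ(\mathrm{id}+v_\lambda)$. By (2), $\|\Sigma\|\le2$ at time $T$, so $\|\nabla\phi^\star\|\le2$.

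Let $\lambda\to\infty$. The score error tends to zero uniformly. By averaging of periodic functions, the left side of Assumption 2 is at most $4\eta/(c_1\log T)+o(1)$. We therefore take $\varepsilon_{\sf Jacobi}=5\eta/(c_1\log T)$.

Each $\Phi_t^\star$ is strongly monotone, hence injective, and so preserves total variation. The map $\mathrm{id}+v_\lambda$ is a diffeomorphism. Consequently,
$$\mathsf{TV}(p_1,p_1^\star)=\frac12\int\big|p_T(x+v_\lambda)\det(I+\nabla v_\lambda)-p_T(x)\big|\,dx\ \longrightarrow\ \frac12\mathbb E|\det(I+\nabla v)-1|.$$
Theorem 1 gives $\mathsf{TV}(q_1,p_1^\star)\lesssim d\log^2T/T$. This is at most half of the limit above when $T\ge Cd\log^3T$. Theorem 2 now follows from (13). ∎

## 6 Discussion

We have determined, up to a constant, the optimal coefficient of the Jacobian error in the guarantee of Li et al. (2024). The $\sqrt d$ part of the lower bound occurs at constant total variation, whereas the $\log^*T$ part occurs at small total variation. When $\log^*T\gg\sqrt d$, our results therefore do not determine the smallest Jacobian error that can cause a constant sampling error. That question, which includes the continuous-time limit, remains open here.

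## Appendix A. Proof of Lemmas 2 and 3

### A.1 Proof of Lemma 2

The argument is related to the subharmonicity method of Stein and Weiss (1960). Normalize $\int\|\nabla w\|_{\rm F}^2=|U|$, so that $\mathcal E(w)=|U|$. Let $A=e^{s\Delta}\nabla w$. If $G$ is $C^2$ with bounded Hessian, $G(0)=0$ and $\nabla G(0)=0$, then
$$\int G(\nabla w)=\int_0^\infty\!\!\int\sum_lG''(A)[\partial_lA,\partial_lA]\,dx\,ds.\tag{14}$$
Put $a=\operatorname{tr}A/3$, $B=A^\circ$, $\delta=e^{-2R}$ and $\varepsilon_0=\int\|(\nabla w)^\circ\|_{\rm F}$. Define
$$\varrho=(\delta^2+\|B\|_{\rm F}^2)^{1/2},\qquad\tau^2=|\nabla B|^2-|\nabla\varrho|^2.$$
We have $\varrho\log(\varrho/\delta)\lesssim R\|B\|_{\rm F}+\delta\|B\|_{\rm F}^2$. Applying (14) to $\varrho-\delta$ and to $\varrho\log(\varrho/\delta)$ gives
$$\iint\frac{\tau^2}\varrho\le\varepsilon_0,\qquad\iint\frac{|\nabla B|^2}\varrho\lesssim R\varepsilon_0+\delta|U|.\tag{15}$$

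Differences of rank-one matrices have rank at most two, and so do tangent vectors to the rank-one cone. In dimension three, $X\mapsto X^\circ$ therefore embeds this cone. So there is a smooth, positively one-homogeneous function $f_0$ on the nonzero traceless matrices with $f_0(X^\circ)=\operatorname{tr}X/3$ for rank-one $X$. It extends to a Lipschitz function with $f_0(0)=0$. Multiply $f_0$ by a smooth cutoff that vanishes for $\|B\|_{\rm F}\le\delta$ and equals one for $\|B\|_{\rm F}\ge2\delta$. Call the result $f$, and put $\tilde a=a-f(B)$. We claim that
$$|\nabla\tilde a|\lesssim\tau,\qquad\Big|\sum_lf''(B)[\partial_lB,\partial_lB]\Big|\lesssim\tau^2/\varrho.\tag{16}$$

We use the symmetry $\partial_lA_{ij}=\partial_jA_{il}$. Contracting it gives $|\nabla a|\lesssim|\nabla B|$. If $\|B\|_{\rm F}\le2\delta$, then $|\nabla B|\lesssim\tau$, and (16) follows.

Otherwise, write $\partial_lB=c_lB+E_l$ with $E_l\perp B$, so that $\|E_l\|_{\rm F}\le\tau$. Homogeneity gives the second bound in (16), as well as $\nabla[f(B)]=f(B)c+O(\tau)$. Choose coordinates with $c=|c|e_1$.

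- For $\{j,l\}=\{2,3\}$, the identity $\partial_lA_{jj}=\partial_jA_{jl}$ gives $|\partial_la|\lesssim\tau$.
- For $j=2,3$, we then have $(\partial_1A)e_j=(\partial_jA)e_1=O(\tau)$. So $(\partial_1a)I+|c|B$ is within $O(\tau)$ of a matrix of rank at most one. Hence $|c|f(B)=\partial_1a+O(\tau)$.

This proves (16). Now apply (14) to $G=(\tilde a^2+\varrho^2/R)^{1/2}-\delta/\sqrt R$. By (16), the integrand is at most $C(\sqrt R\,\tau^2+|\nabla B|^2/\sqrt R)/\varrho$. Since $|f(B)|\lesssim\|B\|_{\rm F}$, (15) yields
$$\int|\operatorname{div}w|\lesssim\sqrt R\,\varepsilon_0+\delta|U|.$$
This is (5) with $M=0$ and $N(A)=C\sqrt R\,\|A^\circ\|_{\rm F}$. ∎

### A.2 Proof of Lemma 3

Let $Q$ be a uniformly random $D\times n$ isometry. Put $\widetilde N(A)=\frac Dn\mathbb EN(Q^\top AQ)$, and define $\widetilde M$ in the same way. Both vanish at $I$. For unit vectors $u,v$, we have $\mathbb E|Q^\top u||Q^\top v|\le n/D$. The singular value decomposition then gives $\widetilde N\le\nu\|\cdot\|_*$.

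Let $A$ be traceless, and let $\xi,\xi'$ be two columns of $Q$. Then $\mathbb E(\xi^\top A\xi)^2\le2\|A\|_{\rm F}^2/D^2$ and $\mathbb E(\xi'^\top A\xi)^2\le\|A\|_{\rm F}^2/(D(D-1))$. Hence
$$\tfrac Dn\big(\mathbb E\|Q^\top AQ\|_{\rm F}^2\big)^{1/2}\le(1+\tfrac1n)\|A\|_{\rm F}.\tag{17}$$

Both bilinear forms have $L^n$ norm $O((\sqrt n\|A\|_{\rm F}+n\|A\|)/D)$. For $\xi^\top A\xi$, this is the Hanson–Wright inequality, combined with independence of the length and direction of a Gaussian vector. For $\xi'^\top A\xi$, condition on $\xi$ and use concentration on the sphere, first for $\xi'$ and then for $|A\xi|$. A $1/4$-net of size $9^n$ now gives
$$\tfrac Dn\,\mathbb E\|Q^\top AQ\|\lesssim\|A\|+\|A\|_{\rm F}/\sqrt n.$$
Applied to $A^\circ$, these two estimates give the stated bounds on $\widetilde M$ and $\widetilde N$.

For any $A$, we have $\operatorname{tr}A=\frac Dn\mathbb E\operatorname{tr}(Q^\top AQ)$, and so
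$$(|\operatorname{tr}A|-\widetilde M(A))_+\le\tfrac Dn\,\mathbb E\big(|\operatorname{tr}Q^\top AQ|-M(Q^\top AQ)\big)_+.$$
Apply (3) to (5) with $P=Q$, and average. By (17) and $\int(\operatorname{div}w)^2\le\int\|\nabla w\|_{\rm F}^2$, the remainder is at most $3e^{-R}\mathcal E(w)$. ∎

## Appendix B. Proof of Lemma 4

Put $n'=n+2$. In this appendix, $C_n$ denotes quantities bounded by $(nc_{\rm F}c_{\rm S})^{O(1)}$, and $\sigma_1\ge\sigma_2$ denote the two largest singular values.

**Preparation.** A *frame* consists of a matrix $H=\xi\xi^\top-\zeta\zeta^\top$, with $\xi,\zeta\in\mathbb R^{n'}$ orthonormal, and an isometry $Q$ from $\mathbb R^n$ onto $\{\xi,\zeta\}^\perp$. Write $H:A=\operatorname{tr}(H^\top A)$. Duality between the nuclear and spectral norms gives
$$H:A+\|Q^\top AQ\|_*\le\|A\|_*.\tag{18}$$
Taking suprema over frames, define
$$M^+(A)=\sup M(Q^\top AQ)+2\|A^\circ\|,\qquad N^+(A)=\sup\big[\nu\,H:A+N(Q^\top AQ)\big].$$
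These seminorms vanish at $I$ and are at most $\nu(c_{\rm F}\|\cdot\|_{\rm F}+(c_{\rm S}+4)\|\cdot\|)$. By (18), $N^+\le\nu\|\cdot\|_*$.

Put $h(B)=(|\operatorname{tr}B|-M(B))_+$. Since $|\operatorname{tr}Q^\top A^\circ Q|\le2\|A^\circ\|$, every frame satisfies
$$h^+(A):=\big(\tfrac n{n'}|\operatorname{tr}A|-M^+(A)\big)_+\le h(Q^\top AQ).\tag{19}$$

Let $w$ be a field in $\mathbb R^{n'}$, with $A=\nabla w$, $g=\|A\|$ and $\varepsilon=\int g$. Normalize $\int\|A\|_{\rm F}^2=|U|$, so that $\varepsilon\le|U|=\mathcal E(w)$. Set
$$L=e^{R^{1/25}},\quad\Lambda=L^{n'},\quad J=\lceil\sqrt L\rceil,\quad m=\Big\lfloor\frac R{4\log\Lambda}\Big\rfloor,\quad\ell=10\log\Lambda.$$
We will show that
$$\int h^+(A)\le\int N^+(A)+\gamma\varepsilon+e^{-2J}|U|,\qquad\gamma=C_nR^{-1/5}.\tag{20}$$

This suffices. Indeed, $\|A\|\le M^+(A)+h^+(A)$, so the term $\gamma\varepsilon$ can be absorbed. We obtain (5) in dimension $n'$, with remainder $e^{-J}\mathcal E(w)$, for the seminorms
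$$\frac{n'}nM^+\qquad\text{and}\qquad\frac{n'}{n(1-\gamma)}(N^++\gamma M^+).$$
The lower bound on $R$ ensures that $\gamma\le1/n$, $\gamma M^+\le\nu\|\cdot\|/n$ and $J\ge\exp(R^{1/30})$. These give the stated parameters.

**Step 1: a ladder of truncations.** Apply Lemma 1 at the levels $\lambda_j=\Lambda^{j-J/2}$. Denote the resulting objects by $r_j$, $\Omega_j$, $w^j=S_{r_j}w$ and $A^j=\nabla w^j$. Then
$$r_{j+1}\le r_j/L,\qquad|\Omega_j|\le\Lambda^2\varepsilon/\lambda_j,\qquad\|A^j\|\le C_n\lambda_j,\qquad A^j=A\ \text{off }\Omega_j.\tag{21}$$

Fix $j$ and $z\in\Omega_j$. Let $\chi_z$ be the kernel $\chi$ rescaled to the ball $B(z,r_j(z))$, and write $\langle f\rangle=\int\chi_zf$. Below, $i$ ranges over $\{j+1,j+4,j+m\}$. Define
$$\bar A=\langle A\rangle,\qquad b=\sigma_2(\bar A),\qquad\delta=\frac{\langle g\rangle}L+\sum_i\int|\nabla\chi_z|\,|w^i-w|.$$
These quantities depend on $j$ and $z$. We record three facts.

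*(i) Means are almost preserved.* Lemma 1(b) and integration by parts show that $A^j(z)$ and $\langle A^i\rangle$ are within $\delta$ of $\bar A$. We have $|w^i-w|\le r_i\int_0^1S_{sr_i}g\,ds$, and $r_i\le2r_j(z)/L$ on the support of $\chi_z$. The changes of variables in Lemma 1(b) then give
$$\int_{\Omega_j}\delta\,dz\le C_n\varepsilon/L.\tag{22}$$

*(ii) Jensen gaps telescope.* For a seminorm $F\le\Gamma\|\cdot\|$, put $X_F^i=\langle F(A^i)\rangle-F(\langle A^i\rangle)\ge0$. By (i) and Lemma 1(b),
$$\int_{\Omega_j}X_F^i\,dz=\int F(A^i)-\int F(A^j)+O(C_n\Gamma\varepsilon/L),\qquad\int F(A^i)\le\int F(A)+C_n\Gamma\varepsilon/L.\tag{23}$$

*(iii) Increments can be localized.* The field $\Psi^i=\chi_z(w^i-w^{j+1})$ is supported in $B(z,r_j(z))$. Its Jacobian is $\chi_z(A^i-A^{j+1})$ plus a remainder of $L^1$ norm at most $\delta$. By Lemma 1(c), $|w^i-w^{j+1}|\le\int_{r_i}^{r_{j+1}}S_sg\,ds\le C_n\lambda_ir_{j+1}$. Together with (21), this gives $\mathcal E(\Psi^i)\le C_n\lambda_i$.

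**Step 2: local means are nearly of rank one.** We claim that
$$\sum_{j=0}^J\int_{\Omega_j}b\,dz\le C_n\ell^4\varepsilon.\tag{24}$$

If $b\le\sigma_1(\bar A)/L$, then $b\le\delta$. Otherwise put $\omega=b/\sigma_1(\bar A)\in(1/L,1]$. Let $u_1,u_2$ and $v_1,v_2$ be the leading left and right singular vectors of $\bar A$. Define
$$a^i_{kl}=u_k^\top A^iv_l,\qquad\psi^i=\omega a^i_{11}+a^i_{22},\qquad\Delta^i=|\omega a^i_{11}-a^i_{22}|+\sqrt\omega\,(|a^i_{12}|+|a^i_{21}|).$$
Apply the planar inequality (4) to $\Psi^{j+4}$ through the slicing formula (3). This gives
$$\langle|\psi^{j+4}-\psi^{j+1}|\rangle\lesssim\ell\big(\langle\Delta^{j+1}\rangle+\langle\Delta^{j+4}\rangle+\delta\big)+C_ne^{-\ell}\lambda_{j+4}.$$
We also have $\langle\psi^{j+1}\rangle=2b+O(\delta)$ and $|\psi^{j+1}|\le C_n\lambda_{j+1}$, while $|\psi^{j+4}|\le2g$ off $\Omega_{j+4}$. Hence
$$b\lesssim\ell\big(\langle\Delta^{j+1}\rangle+\langle\Delta^{j+4}\rangle+\delta\big)+W,\tag{25}$$
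where
$$W=\langle g\mathbf 1_{\Omega_{j+4}^c}\rangle+C_n\lambda_{j+1}\langle\mathbf 1_{\Omega_{j+4}}\rangle+C_ne^{-\ell}\lambda_{j+4}.$$
By (21), $\int_{\Omega_j}W\,dz\le2\int_{\Omega_j\setminus\Omega_{j+4}}g+C_n\varepsilon/L$. These integrals sum to at most $C_n\varepsilon$.

It remains to bound $\langle\Delta^i\rangle$ by a Jensen gap. Let $\tau=c/\ell$, with $c$ small. Let $\mathcal K$ consist of the integer powers of $1+\tau$ in $[1/L,1]$, so that $|\mathcal K|\lesssim\ell^2$. For $\kappa\in\mathcal K$, the function
$$F_\kappa=\max\{\sigma_1,\ (1-\kappa/2)\sigma_1+\sigma_2/2\}$$
is a norm. Choose $\kappa\in\mathcal K\cap[\omega,(1+\tau)\omega]$. Then $F_\kappa(\bar A)=\sigma_1(\bar A)$. So the function $G^i=F_\kappa(A^i)-a^i_{11}\ge0$ satisfies $\langle G^i\rangle\le X^i_{F_\kappa}+O(\delta)$.

Von Neumann's trace inequality gives $F_\kappa(A^i)\ge(1-\kappa/2)a^i_{11}+a^i_{22}/2$. Also $(a^i_{12})^2\le\|A^i\|^2-(a^i_{11})^2\le2\|A^i\|G^i$. Therefore
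$$(a^i_{22}-\omega a^i_{11})_+\le2G^i+\tau\omega\|A^i\|,\qquad\sqrt\omega\,|a^i_{12}|\le G^i/\tau+\tau\omega\|A^i\|,$$
and the second bound also holds for $a^i_{21}$. Moreover, $\langle a^i_{22}-\omega a^i_{11}\rangle=O(\delta)$ and $\omega\langle\|A^i\|\rangle\le b+\langle G^i\rangle+\delta$. It follows that
$$\langle\Delta^i\rangle\lesssim\tau b+(X^i_{F_\kappa}+\delta)/\tau.$$
Substitute this into (25) and absorb the term $\ell\tau b$:
$$b\lesssim\ell^2\sum_{\kappa\in\mathcal K}\big(X^{j+1}_{F_\kappa}+X^{j+4}_{F_\kappa}\big)+\ell^2\delta+W.$$
Integrating over $\Omega_j$ and summing over $j$, with (22) and (23), proves (24).

**Step 3: applying the inequality in dimension $n$.** Put $i=j+m$. Choose a frame with $Hv_1=u_1$, where $u_1,v_1$ are leading singular vectors of $\bar A$. Such a frame exists, since a reflection of a plane containing $u_1$ and $v_1$ exchanges them.

The matrix $A_0=\sigma_1(\bar A)u_1v_1^\top$ satisfies $H:A_0=\|A_0\|_*$, and hence $\nu H:A_0\ge N^+(A_0)$. Both $\langle A^i\rangle$ and $\langle A^{j+1}\rangle$ are within $b+\delta$ of $A_0$. By the definition of $N^+$ and by (18),
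$$\langle N(Q^\top A^iQ)\rangle\le X^i_{N^+}+C_n\nu(b+\delta),\qquad\langle\|Q^\top A^{j+1}Q\|_*\rangle\le X^{j+1}_{\|\cdot\|_*}+C_n(b+\delta).$$

Apply (5) to $\Psi^i$ through (3), with $P=Q$. The functions $h$ and $N$ are positively homogeneous and $C_n\nu$-Lipschitz. By fact (iii),
$$\langle h(Q^\top A^iQ)\rangle\le\langle N(Q^\top A^iQ)\rangle+C_n\nu\big(\langle\|Q^\top A^{j+1}Q\|_*\rangle+\delta\big)+C_ne^{-R}\lambda_i.$$
Combining the last two displays with (19) gives
$$\langle h^+(A)\mathbf 1_{\Omega_{j+m}^c}\rangle\le X^{j+m}_{N^+}+C_n\nu\big(b+X^{j+1}_{\|\cdot\|_*}+\delta\big)+C_ne^{-R}\lambda_{j+m}.\tag{26}$$
Neither side depends on the choice of frame.

**Step 4: putting the pieces together.** By (23) and (24), there is a residue $j_0\in\{0,\dots,m-1\}$ such that
$$\sum_{j\le J,\ j\equiv j_0\ (\mathrm{mod}\ m)}\ \int_{\Omega_j}\big(b+X^{j+1}_{\|\cdot\|_*}\big)\,dz\le C_n\ell^4\varepsilon/m.$$
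Let $j_1\le J$ be the largest index with this residue. Integrate (26) over $\Omega_j$, and sum over $j=j_0,j_0+m,\dots,j_1-m$. The terms $X^{j+m}_{N^+}$ telescope by (23). Using Lemma 1(b), (21) and (22), we obtain
$$\int_{\Omega_{j_0}\setminus\Omega_{j_1}}h^+(A)\le\int N^+(A)+C_n\nu\Big(\frac{\ell^4}m+\frac JL+Je^{-R}\Lambda^{m+2}\Big)\varepsilon.$$
The expression in parentheses is at most $C_nR^{-4/5}$, and $\nu\le R^{3/5}$. So the last term is at most $\gamma\varepsilon$.

Two regions remain. Off $\Omega_{j_0}$, we have $g\le\lambda_m\le\Lambda^{-J/3}$, and $g=0$ a.e. off $U$. On $\Omega_{j_1}$, use Cauchy–Schwarz and $|\Omega_{j_1}|\le\Lambda^{-J/3}|U|$. Together these regions contribute at most $C_n\Lambda^{-J/6}|U|\le e^{-2J}|U|$. This proves (20). ∎
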